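# Online non-parametric likelihood-ratio estimation faster than regression: the exact minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of the relative likelihood-ratio between two densities are usually analyzed as regression estimators, and they inherit the convergence rate of regression. We show that for the standard kernels on $\mathbb R^d$ the true rate is faster. For every non-negative normalized kernel that is not nearly constant, we determine the minimax risk over a ball of its Hilbert space by a formula involving only Gram matrices, with constants independent of the kernel and the dimension. We also find the exact rates under source and capacity conditions for Gaussian and Matérn kernels, and under a source condition for slowly decaying kernels. With the Gaussian kernel and $t$ pairs of observations, the minimax squared error is of order $t^{-2/3}$, against $t^{-1/2}$ for regression. All these rates are attained online, by retuning and averaging the OLRE algorithm of de la Concha, Vayatis and Kalogeratos.

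## 1 Introduction

Likelihood-ratio estimation (LRE) recovers the ratio of two densities $q$ and $p$ from samples, without estimating either density. De la Concha, Vayatis and Kalogeratos [1] introduced its online version (OLRE), in which a pair $(x_t\sim p,\ x'_t\sim q)$ arrives at each time. They observed that, in a Reproducing Kernel Hilbert Space (RKHS), Pearson-divergence minimization leads to the same linear operator equation as least-squares regression. Adapting the regression analysis of Tarrès and Yao [2], they obtained a squared error of order $t^{-2\beta/(2\beta+1)}$ for a ratio of smoothness $\beta\in[\frac12,1]$, with an extra logarithm at $\beta=\frac12$.

This raises a question: *for a given kernel, is LRE as hard as the regression problem with which it shares its equation?*

The two problems have different noise. The variance of the OLRE gradient is proportional to the ratio itself, and an RKHS bound may prevent the ratio from being large in many places at once. We determine exactly how much this is worth.

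***Contribution.*** We prove the following matching upper and lower bounds.

- For a non-negative kernel, the minimax risk over an RKHS ball is of order
$$\varepsilon_t=\sup_S\ \min\Big\{\frac1{\operatorname{tr}K_S^{-1}},\ \frac{\sqrt{\mathbf 1^{\top}K_S\mathbf 1}}{t}\Big\},\tag{1}$$
where $S$ ranges over the non-empty finite sets with invertible Gram matrix $K_S$.
- For Gaussian and Matérn kernels, the exponent $\frac{2\beta}{2\beta+1}$ becomes $\frac{2\beta}{2\beta+\gamma}$, with an explicit $\gamma<1$. The improvement needs no assumption on $p,q$ beyond those of [1]. It also holds in the Hilbert norm, and it persists against the faster regression rates available under a capacity condition.
- For smooth kernels decaying like $|x-y|^{-\tau d}$ with $0\le\tau<1$, we find $\gamma=1-\beta\tau$. The gain therefore comes from the spatial decay of the kernel, and disappears with it.

The upper bounds come from one online algorithm. It needs no time horizon, has the same cost as OLRE, and its constants do not depend on the mixing parameter $\alpha$.

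## 2 Problem statement and background

### 2.1 Likelihood-ratio estimation

***Relative likelihood-ratio.*** Let $P,Q$ have densities $p,q$ on an open set $\mathcal X\subseteq\mathbb R^d$, and fix $0\le\alpha<1$. The target is the relative likelihood-ratio [3]
$$r^\alpha=\frac{dQ}{dM},\qquad M=(1-\alpha)P+\alpha Q.$$
If $\alpha=0$ we suppose $Q\ll P$. The norm of $L^2(M)$ is written $\|\cdot\|_M$.

***Reproducing Kernel Hilbert Space.*** Let $K$ be a continuous positive semi-definite kernel with $K(x,x)=1$. Let $\mathbb H$ be its RKHS and $K_x=K(x,\cdot)$. The operator $Lf=\int f(x)K_x\,dM(x)$ acts on both $L^2(M)$ and $\mathbb H$, and has trace one. Its positive eigenvalues are $\mu_1\ge\mu_2\ge\dots$, with eigenfunctions $\psi_i\in\mathbb H$ that are orthonormal in $L^2(M)$. For $f=\sum_ic_i\psi_i$, put
$$\|f\|_{[\beta]}^2=\sum_ic_i^2\mu_i^{-2\beta}.$$
For $\beta\ge\frac12$ such a series satisfies $\|f\|_\infty\le\|f\|_{\mathbb H}\le\|f\|_{[\beta]}$. A function that equals such a series $M$-almost everywhere is identified with it.

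### 2.2 Important notions of complexity

***Effective dimensions.*** For $\lambda>0$, let $N_\lambda(x)=\langle K_x,(L+\lambda)^{-1}K_x\rangle_{\mathbb H}\le1/\lambda$, and define
$$\mathcal N(\lambda)=\int N_\lambda\,dM,\qquad \mathcal V_\beta(\lambda)=\sup_{\|f\|_{[\beta]}\le1}\int|f|\,N_\lambda\,dM.$$
The first quantity is the usual effective dimension, which governs the variance in regression. The second, which is never larger for $\beta\ge\frac12$, governs it in LRE. It is related to the noise-weighted degrees of freedom of [14].

***Gram matrices.*** For a finite set $S$, write $T(S)=\operatorname{tr}K_S^{-1}$ and $W(S)=\|\sum_{x\in S}K_x\|_{\mathbb H}$. Then (1) reads $\varepsilon_t=\sup_S\min\{1/T(S),\,W(S)/t\}$.

***Short-range and long-range kernels.*** Let $K(x,y)=k(x-y)$ on $\mathcal X=\mathbb R^d$. Denote by $\mathcal N_{\rm loc}(\lambda)$ the supremum of $\mathcal N(\lambda)$ over all probability measures on $[0,1]^d$. The kernel has *local exponent* $b\in(0,1)$ if $\mathcal N_{\rm loc}(\lambda)\le C\lambda^{-b}$ for all $\lambda>0$. It is *short-range* if $k$ decays faster than every power of $|x|$.

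The Matérn kernel whose RKHS is the Sobolev space of order $s>d/2$ is short-range with $b=d/(2s)$. The Laplacian kernel is the case $s=(d+1)/2$. The Gaussian kernel is short-range with every $b\in(0,1)$ (see Appendix C).

By the *long-range kernel of index $\tau$* we mean $k(x)=(1+|x|^2)^{-\tau d/2}$ for $0<\tau<1$, and $k(x)=\frac12(1+e^{-|x|^2})$ for $\tau=0$.

## 3 Online LRE with averaging

We keep the stochastic gradient step of [1], change its schedule, and average the iterates. Averaging is the standard way to exploit capacity in kernel stochastic approximation [12], and the linear weights are those of [13].

Write $\bar t=t+1$. A sequence $(\ell_t)_{t\ge0}$ is *admissible* if $\ell_0=1$, $\ell_t$ is non-increasing, $\bar t\ell_t$ is non-decreasing, and
$$\sum_{j=0}^t\frac1{\bar j\,\ell_j}\le\frac6{\ell_t}.\tag{2}$$
For example, $\ell_t=\bar t^{-e}$ is admissible for $\frac16\le e\le1$.

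> **Algorithm 1: Averaged OLRE**
>
> **Input:** the stream $(x_t,x'_t)$; $\alpha$; $K$; an admissible sequence $(\ell_t)$; a moment order $\kappa\ge2$.
>
> Set $a=a_0/\kappa^2$, where $a_0\le1$ is the absolute constant of Appendix B.1. Set $\eta_t=a/(\bar t\ell_t)$, $\lambda_t=\ell_t/a$ and $f_0=\bar f_0=0$.
>
> **For** $t=1,2,\dots$
> $$f_t=(1-\eta_t\lambda_t)f_{t-1}-\eta_t\big[(1-\alpha)f_{t-1}(x_t)K_{x_t}+(\alpha f_{t-1}(x'_t)-1)K_{x'_t}\big],$$
> $$\bar f_t=\tfrac t{t+2}\bar f_{t-1}+\tfrac2{t+2}f_t.$$
>
> **Output:** the estimates $\bar f_t$.

The functions $f_t$ and $\bar f_t$ share one dictionary, so iteration $t$ costs $O(t)$.

## 4 Theoretical guarantees

Earlier analyses of kernel LRE use the complexity measures of regression: entropy numbers [3, 4], the effective dimension [5], or the supremum of $N_\lambda$ [6]. On compact domains, Zellinger, Kindermann and Pereverzyev [5] obtain the capacity-dependent regression exponent. Liu, Fan, Shi and Guo [7] obtain the exponent of [1] for offline spectral estimators of $r^\alpha$, with constants free of $\alpha$. Both works assess optimality against the regression lower bounds of Caponnetto and De Vito [8]. Those bounds do not decide the question for a fixed kernel on $\mathbb R^d$. For Hölder ratios on compact sets, Holzmann and Meister [9] show that the classical local rate is optimal, in agreement with the case $\gamma=b$ below.

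The closest precedent for our phenomenon is density estimation on $\mathbb R^d$, where signal-dependent variance creates a separate "tail zone" of minimax rates [10, 11]. In LRE the loss and the smoothness class also depend on the unknown measure $M$. The proof of (1) uses a determinantal identity of Mutný, Dereziński and Krause [15] and of Fanuel, Schreurs and Suykens [16].

### 4.1 Minimax guarantees for averaged OLRE

**Assumption 1.** *The pairs $(x_t,x'_t)$ are iid, with marginals $P$ and $Q$.*

The upper bounds allow dependence within a pair. The lower bounds hold with independent coordinates.

**Assumption 2.** *$K(x,y)\ge0$ for all $x,y$.*

All the kernels named in Sec. 2.2 satisfy this.

**Assumption 3.** *$\|r^\alpha\|_{[\beta]}\le R$, for given $\beta\ge\frac12$ and $R>1$.*

This is the source condition of [1]. For $\beta=\frac12$ it says that $r^\alpha$ lies in the ball of radius $R$ of $\mathbb H$. Since $\int r^\alpha dM=1$, a radius $R\le1$ would leave at most the case $P=Q$.

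**Assumption 4.** *$\operatorname{tr}L^\nu\le B$, for given $0<\nu\le1$ and $B\ge1$.*

This capacity condition is void for $\nu=1$, which is the setting of [1]. For $\nu<1$, our lower bounds require $B$ to exceed a constant depending on $K$ and $\nu$.

***Main results.*** Let $\mathcal R_t(\beta,\nu)=\inf_{\hat f}\sup\mathbb E\|\hat f-r^\alpha\|_M^2$. The infimum is over all estimators based on $t$ pairs, online or not. The supremum is over all laws satisfying Assumptions 1, 3 and 4. The minimax risk in $\mathbb H$ is defined in the same way.

We say that Algorithm 1 *attains* the rate $\rho_t$ in a norm if, for every $\kappa\ge2$,
$$\big(\mathbb E\|\bar f_t-r^\alpha\|^\kappa\big)^{1/\kappa}\le C\kappa^2\sqrt{\rho_t}$$
uniformly over the class, with $C$ independent of $t$, $\kappa$ and $\alpha$. Taking $\kappa=2$ bounds the risk. Taking $\kappa=\max\{2,\log(1/\delta)\}$ gives, by Markov's inequality, an error at most $eC\kappa^2\sqrt{\rho_t}$ with probability $1-\delta$.

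**Theorem 1 (Minimax risk for every non-negative kernel).** *Let $K$ satisfy Assumption 2, with $K(x,y)\le\frac34$ for at least one pair of points. For all $t\ge1$,*
$$c\,\varepsilon_t\le\mathcal R_t(\tfrac12,1)\le CR^2\varepsilon_t,$$
*where $C$ is absolute and $c>0$ depends only on $R$ and $\alpha$. Algorithm 1 with $\ell_t=\varepsilon_{t+1}$ attains this rate.*

Notice that $\sqrt{|S|}\le W(S)\le|S|\le T(S)$. It follows that $\varepsilon_t\le t^{-1/2}$, which is the regression rate. To reach that rate, the functions $K_x$, $x\in S$, must share a large common component. For $N$ distant points and a decaying kernel they do not: $T\approx N$ and $W\approx\sqrt N$, and the best $N$ gives $t^{-2/3}$. The next theorem shows when such configurations are the worst ones.

**Theorem 2 (Short-range kernels).** *Let $K\ge0$ be short-range with local exponent $b<\nu$, and set*
$$\gamma=\max\Big\{b,\ \frac{1+\nu}2-\beta\Big\}.$$
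*Algorithm 1 with $\ell_t=\bar t^{-1/(2\beta+\gamma)}$ attains the rates*
$$t^{-\frac{2\beta}{2\beta+\gamma}}\ \text{ in }L^2(M)\ \ (\tfrac12\le\beta\le1),\qquad t^{-\frac{2\beta-1}{2\beta+\gamma}}\ \text{ in }\mathbb H\ \ (\tfrac12<\beta\le\tfrac32).\tag{3}$$

1. *If $\frac{1+\nu}2-\beta\ge b$, both rates are minimax. This includes the Gaussian kernel whenever $\beta<\frac{1+\nu}2$.*
2. *For a Matérn kernel with $b=d/(2s)$, both rates are minimax throughout their ranges.*
3. *For the Gaussian kernel and $\frac{1+\nu}2\le\beta\le1$, we have $\mathcal R_t(\beta,\nu)\asymp t^{-1}(\log t/\log\log t)^d$ for $t\ge16$. This rate is attained with $\ell_t=\bar t^{-1/(2\beta)}$.*

Regression over the same class has risk at least of order $t^{-2\beta/(2\beta+\nu)}$ (Appendix A). Since $b<\nu$ and $\frac{1+\nu}2-\beta\le\frac\nu2$, we always have $\gamma<\nu$. LRE is thus polynomially easier than regression in every case covered by the first rate in (3).

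**Theorem 3 (Long-range kernels).** *Let $K$ be the long-range kernel of index $\tau\in[0,1)$, and let $\nu=1$ and $\beta\le1$. The rates (3) with $\gamma=1-\beta\tau$ are minimax, and Algorithm 1 attains them with $\ell_t=\bar t^{-1/(2\beta+\gamma)}$.*

At $\tau=0$ we recover the exponent of [1], which therefore cannot be improved for all bounded kernels simultaneously. Adding a constant to the kernel, as suggested in [6] to put the constant functions in $\mathbb H$, can change the minimax rate.

Unlike [1], we do not require $M$ to have full support. The lower bounds in Theorem 2(1) and Theorem 3 hold even if full support on $\mathbb R^d$ is imposed. The other lower bounds use compactly supported measures.

## 5 Examples

The following are consequences of the theorems. No simulations are reported.

- *Example I: no capacity assumption.* For $\nu=1$, the minimax squared errors are:

| Kernel | $\beta=\frac12$ | $\beta=1$ |
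|---|---|---|
| Gaussian | $t^{-2/3}$ | $t^{-1}(\log t/\log\log t)^d$ |
| Matérn, $s\ge d$ | $t^{-2/3}$ | $t^{-4s/(4s+d)}$ |
| Laplacian | $t^{-(d+1)/(2d+1)}$ | $t^{-(2d+2)/(3d+2)}$ |
| Long-range, index $\tau$ | $t^{-2/(4-\tau)}$ | $t^{-2/(3-\tau)}$ |
| Gaussian plus a constant (exponents of [1]) | $t^{-1/2}$ | $t^{-2/3}$ |

- *Example II: Cauchy tails.* Take $d=1$, the Gaussian kernel, and a mixture $M$ with Cauchy tails. By Lemma 3, Assumption 4 holds for every $\nu>\frac12$. At $\beta=\frac12$, every exponent below $\frac45$ is attained, against $\frac23$ for the capacity-based regression bound. For $\frac34<\beta\le1$ the rate is parametric up to a logarithm.

- *Example III: light tails.* If $M$ has compact support or Gaussian tails, $\nu$ can be taken arbitrarily close to $b$, and the gap in exponents closes. The polynomial gain concerns heavy tails, and guarantees that are uniform in the spread of the data relative to the bandwidth.

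## 6 Conclusions and further work

Likelihood-ratio estimation and regression solve the same operator equation, but their minimax rates differ. With a decaying kernel, the source condition forces the ratio to be small in the tails, and the noise decreases with it. Averaged OLRE exploits this optimally. We leave open the adaptation to unknown $\beta$ and $\nu$, and an analogue of (1) for $\beta>\frac12$ or for kernels that change sign.

## Appendix A. Comparison with regression

We check that the classical regression rate of [8] remains a lower bound when the kernel is fixed.

**Proposition 1.** *Take $K$ and $\nu$ as in Theorem 2, and $\frac12\le\beta\le1$. Suppose we observe $t$ independent copies of $(x,f(x)+Z)$, where $x\sim M$ and $Z$ is an independent standard Gaussian. Over $\|f\|_{[\beta]}\le R$ and $\operatorname{tr}L^\nu\le B$, the minimax squared error in $L^2(M)$ is at least $ct^{-2\beta/(2\beta+\nu)}$.*

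*Proof.* Use the measure $M$ and the functions $u_j$ of Appendix B.6, with $m\asymp t^{-1/(2\beta+\nu)}$ and $f_\omega=\sum_j\omega_ju_j$. Flipping one sign costs a Kullback–Leibler divergence $2t\|u_j\|_M^2\le C\theta_1^4\,tm^{2\beta+\nu}$, which is at most $\frac12$ for small $\theta_1$. The testing argument of Lemma 5 then gives a risk of at least $cm^{2\beta}$. ∎

## Appendix B. Technical results

We write $r=r^\alpha$. For a scalar or Hilbert-valued random variable, $\|Z\|_\kappa=(\mathbb E\|Z\|^\kappa)^{1/\kappa}$. The expectation given the first $j$ pairs is $\mathbb E_j$.

### B.1 Convergence of the averaged iterates

**Proposition 2.** *Under Assumptions 1 and 3, let*
$$\Gamma_t=\ell_t^{2\beta}+\frac{\mathcal V_\beta(\lambda_t)}{\bar t}+\frac{1+\mathcal N(\lambda_t)}{\bar t^2\ell_t}.$$
*Then $\|\bar f_t-r\|_\kappa$ is at most $CR\kappa^2\sqrt{\Gamma_t}$ in $L^2(M)$ if $\beta\le1$, and at most $CR\kappa^2\sqrt{\Gamma_t/\ell_t}$ in $\mathbb H$ if $\beta\le\frac32$. The constant $C$ is absolute.*

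*Proof.* Put $A_tf=(1-\alpha)f(x_t)K_{x_t}+\alpha f(x'_t)K_{x'_t}$. Since $\mathbb EA_t=L$ and $\mathbb EK_{x'_t}=Lr$, the variables
$$\xi_t=K_{x'_t}-A_tf_{t-1}-L(r-f_{t-1})$$
are martingale differences. Let $\Pi_{j,s}(\mu)=\prod_{i=j+1}^s(1-1/\bar i-\eta_i\mu)$. As $\eta_t\lambda_t=1/\bar t$, unrolling the recursion gives
$$r-\mathbb Ef_t=\sum_{j=0}^t\frac{\Pi_{j,t}(L)}{\bar j}\,r,\qquad h_t:=f_t-\mathbb Ef_t=\sum_{j=1}^t\eta_j\Pi_{j,t}(L)\xi_j.\tag{4}$$
The steps $\eta_i\le\frac14$ and the parameters $\lambda_i$ are non-increasing. Hence, for $0\le j\le s\le t$ and $\mu\in[0,1]$,
$$0\le\Pi_{j,s}(\mu)\le\frac{\bar j}{\bar s}(1-\eta_t\mu)^{s-j},\qquad \bar j\eta_j\le\bar t\eta_t=\frac1{\lambda_t}.\tag{5}$$

***Bias.*** By (5), $0\le\sum_{j\le t}\Pi_{j,t}(\mu)/\bar j\le\min\{1,\lambda_t/\mu\}$. Therefore $\|\mathbb Ef_t\|_{[\beta]}\le R$. In the stated ranges of $\beta$, we also get
$$\|r-\mathbb Ef_t\|_M\le R\lambda_t^\beta,\qquad\|r-\mathbb Ef_t\|_{\mathbb H}\le R\lambda_t^{\beta-1/2}.$$
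Now $\bar f_t=\frac2{\bar t(\bar t+1)}\sum_{s=0}^t\bar sf_s$, and $\bar s\lambda_s^e$ is non-decreasing for $0\le e\le1$. So the same two bounds, doubled, hold for $r-\mathbb E\bar f_t$.

***A moment inequality.*** Let $F_j(x)=\|f_{j-1}(x)\|_\kappa$, and suppose that $F_j\le2R$ for all $j\le t$. Let $G_j$ be deterministic bounded operators from $\mathbb H$ to a Hilbert space, with $\sigma_j(x):=\|G_jK_x\|\le\bar\sigma$. We claim that
$$\Big\|\sum_{j=1}^tG_j\xi_j\Big\|_\kappa\le C\kappa(\Sigma+R\bar\sigma),\qquad\Sigma^2=\sum_{j=1}^t\int(r+F_j^2)\,\sigma_j^2\,dM.\tag{6}$$
Indeed, convexity and $dQ=r\,dM$ give, for every $u\ge2$,
$$\mathbb E_{j-1}\|G_j\xi_j\|^u\le4^u\int(r+|f_{j-1}|^u)\,\sigma_j^u\,dM.$$
With $u=2$, Minkowski's inequality yields $\|\sum_j\mathbb E_{j-1}\|G_j\xi_j\|^2\|_{\kappa/2}\le16\Sigma^2$. With $u=\kappa$ we get
$$\sum_j\mathbb E\|G_j\xi_j\|^\kappa\le4^\kappa\Sigma^2(2R\bar\sigma)^{\kappa-2}\le4^\kappa(\Sigma+2R\bar\sigma)^\kappa.$$
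Lemma 6 now proves (6).

***Pointwise fluctuations.*** Suppose again that $F_j\le2R$ for $j\le t$, which is true for $t=1$. Fix $x$ and take $G_jf=\eta_j\langle\Pi_{j,t}(L)K_x,f\rangle_{\mathbb H}$. By (5) we may take $\bar\sigma=\eta_t$, and
$$\sum_j\int\sigma_j^2\,dM\le\sup_{\mu\in[0,1]}\ \eta_t^2\mu\sum_{j=1}^t(1-\eta_t\mu)^{t-j}\le\eta_t.$$
Since $r+F_j^2\le5R^2$, inequality (6) gives
$$\|h_t(x)\|_\kappa\le C_1\kappa R\sqrt{\eta_t}\tag{7}$$
with $C_1\ge1$ absolute. Choose $a_0=C_1^{-2}$. The right side of (7) is then at most $R$, so $F_{t+1}\le2R$. By induction, (7) holds for all $t$.

***Fluctuations of the average.*** Write $\lambda=\lambda_t$. By (4) and (5), $\bar f_t-\mathbb E\bar f_t=\sum_j\phi_j(L)\xi_j$, where
$$0\le\phi_j(\mu)=\frac{2\eta_j}{\bar t(\bar t+1)}\sum_{s=j}^t\bar s\,\Pi_{j,s}(\mu)\le\frac2{\bar t^2\lambda}\min\Big\{\bar t,\frac1{\eta_t\mu}\Big\}\le\frac4{\bar t(\mu+\lambda)}.$$
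Apply (6) with $G_j=(L+\lambda)^{1/2}\phi_j(L)$. Then $\sigma_j^2\le16N_\lambda/\bar t^2$, and we may take $\bar\sigma^2=16/(\bar t^2\lambda)$. By (7),
$$F_j^2\le2R\,|\mathbb Ef_{j-1}|+2C_1^2\kappa^2R^2\eta_{j-1}.$$
Both $r$ and $\mathbb Ef_{j-1}$ have $[\beta]$-norm at most $R$. Moreover, $C_1^2\kappa^2\sum_{j\le t}\eta_j\le6/\ell_t$ by (2). Hence
$$\Sigma^2\le CR^2\Big(\frac{\mathcal V_\beta(\lambda)}{\bar t}+\frac{\mathcal N(\lambda)}{\bar t^2\ell_t}\Big).$$
Finally, $\|(L+\lambda)^{1/2}f\|_{\mathbb H}^2=\|f\|_M^2+\lambda\|f\|_{\mathbb H}^2$, and $\lambda=\kappa^2\ell_t/a_0\ge\ell_t$. Adding the bias completes the proof. ∎

### B.2 The upper bound in Theorem 1

For $x\in S$, put
$$c_x=(K_S^{-1})_{xx}=\operatorname{dist}\big(K_x,\operatorname{span}\{K_y:y\in S\setminus\{x\}\}\big)^{-2}\ge1.$$
This number cannot increase when other points are removed from $S$.

**Lemma 1.** *For $\lambda>0$, any $S$ with $K_S$ invertible can be partitioned into at most $1+2\lambda T(S)$ parts, each of which is a singleton or satisfies $T\le1/\lambda$.*

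*Proof.* Give $x$ the size $\lambda c_x$. Starting from singletons, merge two parts whenever their total size is at most $1$. When this stops, at most one part has size $\le\frac12$. ∎

**Lemma 2.** *For every $M$ and $\lambda>0$, there is a random finite set $S$, with $K_S$ invertible, such that $\mathbb ET(S)\le1/\lambda$ and $\mathbb E\sum_{x\in S}f(x)=\int fN_\lambda\,dM$ for all bounded measurable $f$.*

This is the continuous form of the identities in [15, 16].

*Proof.* Let $Z=\det(I+L/\lambda)$. Draw $S=\{x_1,\dots,x_n\}$, with $n\ge0$ random, from the density $\lambda^{-n}\det K_S/(n!\,Z)$ with respect to $M^{\otimes n}$. By Lemma 7 this is a probability law, and
$$\mathbb E\prod_{x\in S}(1+sf(x))=Z^{-1}\det\big(I+(L+sL_f)/\lambda\big).$$
Differentiating at $s=0$ gives $\mathbb E\sum_Sf=\operatorname{tr}((L+\lambda)^{-1}L_f)=\int fN_\lambda\,dM$. By Cramer's rule, $T(S)\det K_S=\sum_{x\in S}\det K_{S\setminus\{x\}}$. Therefore
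$$\mathbb ET(S)\le\frac1Z\sum_{n\ge1}\frac{\lambda^{-n}}{(n-1)!}\int\det K_{\{x_1,\dots,x_{n-1}\}}\,dM^{\otimes(n-1)}=\frac1\lambda.\qquad∎$$

***Admissibility.*** Singletons and the inequality $W\le T$ give $1/t\le\varepsilon_t\le t^{-1/2}$, so $\varepsilon_1=1$. By definition, $\varepsilon_t$ is non-increasing and $t\varepsilon_t$ is non-decreasing.

Let $1\le s\le t$ and $u=\sqrt{t/s}$. Take any $S$ and put $\varepsilon=\min\{1/T(S),W(S)/t\}$. Lemma 1 with $\lambda=u\varepsilon\le1$ gives at most $3u$ parts, all with $T\le1/(u\varepsilon)$. By the triangle inequality, one part has $W\ge t\varepsilon/(3u)=su\varepsilon/3$. Hence $\varepsilon_s\ge\frac13\sqrt{t/s}\;\varepsilon_t$, which implies (2) for $\ell_t=\varepsilon_{\bar t}$.

***Conclusion.*** Partition the random set of Lemma 2 by Lemma 1, both at $\lambda=\lambda_t$. The expected number of parts is at most $3$. Since $\lambda_t>\varepsilon_{\bar t}$, definition (1) shows that every part $S'$ has $W(S')\le\bar t\ell_t$. For singletons this follows from $\bar t\ell_t\ge1$.

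Because $K\ge0$, we have $|S'|\le W(S')^2$ and
$$\sum_{x\in S'}|f(x)|\le\|f\|_{\mathbb H}\max_{\pm}\Big\|\sum_{x\in S'}\pm K_x\Big\|_{\mathbb H}=\|f\|_{\mathbb H}\,W(S').$$
Taking expectations gives $\mathcal V_{1/2}(\lambda_t)\le3\bar t\ell_t$ and $\mathcal N(\lambda_t)\le3(\bar t\ell_t)^2$. Thus $\Gamma_t\le8\ell_t\le8\varepsilon_t$, and Proposition 2 applies. ∎

### B.3 The upper bounds in Theorems 2 and 3

For $j\in\mathbb Z^d$, let $I_j=j+[0,1)^d$, $w_j=M(I_j)$ and $k_j=\sup_{j+[-1,1]^d}k$. The operator $L_j=\int_{I_j}K_x\otimes K_x\,dM$ satisfies $L_j\preceq L$. Therefore
$$\int_{I_j}N_\lambda\,dM\le\operatorname{tr}\big((L_j+\lambda)^{-1}L_j\big)\le\mathcal N_{\rm loc}(\lambda/w_j)\le C(w_j/\lambda)^u\qquad(b\le u\le1).\tag{8}$$
The last step combines the local exponent with the bound $\mathcal N_{\rm loc}(\lambda)\le1/\lambda$.

**Lemma 3 (Capacity and tails).** *For a short-range $K\ge0$ and $b<\nu\le1$, we have $\operatorname{tr}L^\nu\asymp\sum_jw_j^\nu$, with constants depending only on $K$ and $\nu$.*

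*Proof.* Both sides equal $1$ if $\nu=1$, so let $\nu<1$. The identity $\operatorname{tr}L^\nu=c_\nu\int_0^\infty\mathcal N(\lambda)\lambda^{\nu-1}d\lambda$ and (8) give
$$\operatorname{tr}L^\nu\le C\sum_jw_j^\nu\int_0^\infty\min\{\lambda^{-b},\lambda^{-1}\}\,\lambda^{\nu-1}d\lambda,$$
and the integral is finite.

Conversely, for $w_j>0$ let $e_j=w_j^{-1}\int_{I_j}K_x\,dM$. Jensen's inequality gives $L_j\succeq w_j\,e_j\otimes e_j$. Cut $I_j$ into a fixed number of subcubes within which $K\ge\frac12$. As $K\ge0$, this shows that $\|e_j\|_{\mathbb H}^2\ge c$. Also $|\langle e_i,e_j\rangle_{\mathbb H}|\le k_{i-j}$.

Fix a large integer $n_0$, and let $J$ be a finite set of such indices in one residue class modulo $n_0\mathbb Z^d$. By diagonal dominance, the Gram matrix of $(e_j)_{j\in J}$ is at least $(c/2)I$. The ordered eigenvalues of $\sum_Jw_je_j\otimes e_j\preceq L$ therefore dominate the ordered numbers $cw_j/2$. It remains to sum over the $n_0^d$ classes. ∎

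Let $D=(d+1)/\nu$ and $\tilde w_j=\sup_iw_i(1+|i-j|)^{-D}$. Then $w_j\le\tilde w_j\le1$ and $\tilde w_j>0$. Under Assumption 4, Lemma 3 gives $\sum_j\tilde w_j^\nu\le C\sum_jw_j^\nu\le CB$.

**Lemma 4 (The source condition controls the tails).** *For a short-range kernel and $\frac12\le\beta\le1$,*
$$\sum_j\tilde w_j^{1-2\beta}\sup_{I_j}|f|^2\le C\|f\|_{[\beta]}^2.$$

*Proof.* It suffices to treat finite sums $f=\sum c_i\psi_i$, with complex coefficients, evaluated at finitely many points $x_j\in I_j$.

For $\beta=\frac12$, the matrix $(K(x_i,x_j))$ has norm at most $\sum_jk_j$ by Schur's test. Hence $\sum_j|f(x_j)|^2\le C\|f\|_{\mathbb H}^2$.

For $\beta=1$, write $f=Lg$ with $\|g\|_M=\|f\|_{[1]}$. Then
$$|f(x_j)|\le\sum_ik_{j-i}\sqrt{w_i}\,\|g1_{I_i}\|_M\le\sqrt{\tilde w_j}\sum_ik_{j-i}(1+|i-j|)^{D/2}\|g1_{I_i}\|_M,$$
and Young's convolution inequality gives the claim.

For intermediate $\beta$, put $f_z=\sum c_i\mu_i^{z-\beta}\psi_i$, so that $\|f_z\|_{[\operatorname{Re}z]}=\|f\|_{[\beta]}$. The vector-valued function $z\mapsto(\tilde w_j^{1/2-z}f_z(x_j))_j$ is analytic and bounded on $\frac12\le\operatorname{Re}z\le1$. Its Euclidean norm is at most $C\|f\|_{[\beta]}$ on both boundary lines. The three-lines theorem gives the same bound at $z=\beta$. ∎

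***Proof of the upper bounds in Theorem 2.*** For $\beta\le1$, Lemma 4, (8) and the Cauchy–Schwarz inequality give
$$\mathcal V_\beta(\lambda)\le C\Big(\sum_j\tilde w_j^{2\beta-1}\mathcal N_{\rm loc}(\lambda/w_j)^2\Big)^{1/2}.\tag{9}$$
Since $b\le\gamma\le1$ and $2\beta-1+2\gamma\ge\nu$, this is at most
$$C\lambda^{-\gamma}\Big(\sum_j\tilde w_j^{2\beta-1+2\gamma}\Big)^{1/2}\le C\sqrt B\,\lambda^{-\gamma}.$$
For $\beta>1$ the same bound follows from $\mathcal V_\beta\le\mathcal V_1$, because $\gamma=b$ for every $\beta\ge1$.

We also have $\mathcal N(\lambda)\le B\lambda^{-\nu}$, $\lambda_t\ge\ell_t$ and $1/\bar t=\ell_t^{2\beta+\gamma}$. Consequently
$$\Gamma_t\le C\big(\ell_t^{2\beta}+\ell_t^{4\beta+2\gamma-1-\nu}\big)\le C\ell_t^{2\beta},\tag{10}$$
and Proposition 2 gives (3).

In case 3 we have $2\beta-1\ge\nu$, so (9) gives $\mathcal V_\beta\le C\mathcal N_{\rm loc}$. With $\ell_t^{2\beta}=1/\bar t$, we obtain $\Gamma_t\le C(1+\mathcal N_{\rm loc}(\ell_t))/\bar t$. Lemma 8 concludes. ∎

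***Proof of the upper bounds in Theorem 3.*** Let $\lambda\le1$ and $\Lambda=\sup_x\int K(x,y)N_\lambda(y)\,dM(y)$. By Lemma 8, we may use (8) with some $b<1-\tau$. For $x\in I_i$, the integral defining $\Lambda$ is at most
$$C\sum_j(1+|j-i|)^{-\tau d}\min\{w_j/\lambda,\ (w_j/\lambda)^b\}.$$
The terms with $|j-i|>\lambda^{-1/d}$ contribute at most $C\lambda^{\tau-1}$. By Hölder's inequality, the others contribute at most
$$C\lambda^{-b}\Big(\sum_{|j|\le\lambda^{-1/d}}(1+|j|)^{-\tau d/(1-b)}\Big)^{1-b}\le C\lambda^{\tau-1}.$$
Thus $\Lambda\le C\lambda^{\tau-1}$.

Let $\|f\|_{[\beta]}\le1$ and $g=\operatorname{sign}(f)N_\lambda$, so that $\|Lg\|_\infty\le\Lambda$. Hölder's inequality in the eigenbasis gives
$$\int|f|N_\lambda\,dM\le\|L^\beta g\|_M\le\langle g,Lg\rangle_M^{1-\beta}\,\|Lg\|_M^{2\beta-1}\le\mathcal N(\lambda)^{1-\beta}\Lambda^\beta\le C\lambda^{-(1-\beta\tau)}.$$
Since $\gamma=1-\beta\tau\ge1-\beta$, (10) holds with $\nu=1$. ∎

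### B.4 Required elements for the lower bounds

We use the following form of Assouad's method [17], with the convention $0/0=0$.

**Lemma 5.** *Let $M$ have a density and satisfy Assumption 4. Let $r_0,u_1,\dots,u_N\in\mathbb H$, with $\int r_0\,dM=1$ and $\int u_j\,dM=0$. Put $r_\omega=r_0+\sum_j\omega_ju_j$ for $\omega\in\{\pm1\}^N$. Suppose that:*

- *(a) $\sum_j|u_j|\le r_0/2$ and $r_\omega\le(3-\alpha)/2$ hold $M$-a.e., for all $\omega$;*
- *(b) $\int u_j^2/r_0\,dM\le(1-\alpha)^2/(24t)$ for all $j$;*
- *(c) $\|r_\omega\|_{[\beta]}\le R$ for at least $\frac78$ of the vectors $\omega$;*
- *(d) $\|\sum_jz_ju_j\|^2\ge\sum_j\Delta_jz_j^2$ for all $z\in\mathbb R^N$, in the norm of the loss.*

*Then the minimax risk is at least $\frac18\sum_j\Delta_j$.*

*Proof.* Let $dQ_\omega=r_\omega\,dM$ and $dP_\omega=\frac{1-\alpha r_\omega}{1-\alpha}\,dM$. By (a), these are probability measures, with $dQ_\omega/dM\ge r_0/2$ and $dP_\omega/dM\ge\frac12$. Their mixture is $M$ and their relative ratio is $r_\omega$.

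Sample from $(P_\omega\otimes Q_\omega)^{\otimes t}$, and bound the Kullback–Leibler divergence of each factor by its $\chi^2$-divergence. Since $r_0\le\frac32$, flipping $\omega_j$ costs at most
$$t\Big(8+\frac{12\alpha^2}{(1-\alpha)^2}\Big)\int\frac{u_j^2}{r_0}\,dM\le\frac12.$$
By Pinsker's inequality, every estimate of $\omega_j$ errs with probability at least $\frac14$ under the uniform prior. So with probability at least $\frac18$, it errs and $\omega$ satisfies (c).

Given $\hat f$, let $\hat\omega$ minimize $\|\hat f-r_{\hat\omega}\|$. Then
$$\|\hat f-r_\omega\|^2\ge\tfrac14\|r_{\hat\omega}-r_\omega\|^2\ge\sum_j\Delta_j1\{\hat\omega_j\ne\omega_j\}.$$
Take expectations on the event that $\omega$ satisfies (c). ∎

In what follows, $\theta>0$ is a sufficiently small constant depending only on $R$ and $\alpha$.

### B.5 The lower bound in Theorem 1

In (1), singletons have value $1/t$. A pair with $K(x,y)\le\frac34$ has value at least $1/(5t)$. It therefore suffices to fix $S$ with $|S|\ge2$ and bound the risk below by $c\varepsilon$, where $\varepsilon=\min\{1/T,W/t\}$, $T=T(S)$ and $W=W(S)$.

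***Construction.*** The function $v=W^{-1}\sum_{x\in S}K_x$ has unit norm. On $S$ it satisfies $1/W\le v\le1$ and $\sum_Sv(x)=W$. Let $o\in S$ minimize $v$ over $S$.

We first take $M$ atomic, with mass $m_x=\theta c_x/T$ at each $x\ne o$ and the remaining mass $m_o\ge1-\theta$ at $o$. Let $\chi_x\in\operatorname{span}\{K_y:y\in S\}$ equal $1$ at $x$ and $0$ elsewhere on $S$. Then $\|\chi_x\|_{\mathbb H}^2=c_x$. Define
$$r_0=\theta v+zK_o,\qquad u_x=\zeta_x\Big(\chi_x-\frac{m_x}{m_o}\chi_o\Big),\qquad\zeta_x^2=\frac{\theta^4\varepsilon T\,v(x)}{c_xW}\qquad(x\ne o),$$
where $z\in[1-\theta,(1-\theta)^{-1}]$ is chosen so that $\int r_0\,dM=1$. Each $u_x$ has mean zero. From $\varepsilon T\le1$, $c_x\ge1$ and $1/W\le v(x)$, we get
$$\zeta_x\le\theta^2v(x),\qquad\sum_xc_x\zeta_x^2\le\theta^4,\qquad m_x\zeta_x^2=\theta^5\varepsilon\,v(x)/W.$$

***Verification.*** (a) At each $x\ne o$ we have $\zeta_x\le\theta r_0(x)$. At $o$ we have $\sum_x|u_x(o)|\le\theta^3/(1-\theta)\le\theta r_0(o)$. Also $r_0\le\theta+(1-\theta)^{-1}$.

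(b) We have
$$\int\frac{u_x^2}{r_0}\,dM\le\frac{2m_x\zeta_x^2}{\theta v(x)}=\frac{2\theta^4\varepsilon}W\le\frac{2\theta^4}t.$$

(c) Since $m_x^2c_o\le m_x^2T\le\theta^2c_x$, we have $\|u_x\|_{\mathbb H}^2\le4c_x\zeta_x^2$. The mean of $\|\sum_x\omega_xu_x\|_{\mathbb H}^2$ over $\omega$ is thus at most $4\theta^4$. By Markov's inequality, $\|r_\omega\|_{\mathbb H}\le2\theta+(1-\theta)^{-1}<R$ outside a fraction $4\theta^2$ of the vectors $\omega$.

(d) This holds with $\Delta_x=m_x\zeta_x^2$. As $v(o)\le W/2$, these numbers sum to at least $\theta^5\varepsilon/2$.

***Smoothing.*** Replace each atom by the uniform law on a small ball around it. Divide $r_0$ by its new integral, and subtract from each $u_x$ the multiple of $r_0$ that centers it. Only finitely many continuous functions are involved, and $r_0>0$ on $S$. Hence all the quantities above converge to their atomic values as the radius tends to zero. The inequalities in (a)–(c) are strict for small $\theta$, so they persist for a small radius, and (d) persists with $\Delta_x/2$. Lemma 5 gives a risk of at least $\theta^5\varepsilon/32$. ∎

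### B.6 The lower bounds in Theorem 2(1) and Theorem 3

We treat both cases together, setting $\tau=1$ for short-range kernels. In both cases $\beta\le1$ and
$$\gamma=\tfrac{1+\nu}2-\beta+\nu\beta(1-\tau).$$
Constants may depend on $\theta$, but not on $t$, $n$ or the constant $\theta_1$ introduced below.

***The mixture.*** For an integer $n\ge1$, let $E=[0,n)^d$, $N=n^d$ and $m=\theta N^{-1/\nu}$. Give $M$ the density $m$ on $E$, so that $M(E)=mN\le\theta$. Put mass at least $1-2\theta$ uniformly on a cube $U$, contained in one cell $I_j$ and small enough that $K\ge1-\theta$ on $U\times U$. Spread the remaining mass with a positive, rapidly decaying density on $E^c$. Taking $U$ far away and the remaining mass tiny, we ensure that
$$\sum_jw_j^\nu\le3,\qquad\int_{E^c}\big(1+\operatorname{dist}(x,E)\big)^{-1}dM\le m.\tag{11}$$
Then $M$ has full support. It satisfies Assumption 4, by Lemma 3 when $\nu<1$.

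***The baseline.*** Let $v=N^{\tau-1}\,k*1_E$. Then $0\le v\le C$ everywhere and $v\ge c$ on $E$. For long-range kernels we have, more precisely,
$$v(x)\ge c\,n^{\tau d}\big(n+\operatorname{dist}(x,E)\big)^{-\tau d}\ge c\big(1+\operatorname{dist}(x,E)\big)^{-\tau d}.\tag{12}$$
Moreover, $\|v\|_M^2\le CmN$. For short-range kernels this follows from (11). For long-range kernels it holds because $mN=\theta$.

***The perturbations.*** Fix a two-dimensional space of functions $\varphi=\partial_1^{d+1}\chi$ with $\chi\in C_c^\infty((0,1)^d)$. Uniformly over its elements of unit $L^2(dx)$-norm,
$$|k*\varphi(x)|\le C(1+|x|)^{-\tau d-d-1},\qquad\|k*\varphi\|_{\mathbb H}^2=\int\varphi\,(k*\varphi)\,dx\ge c.\tag{13}$$
The first bound follows from rapid decay in the short-range case, and from integration by parts in the long-range case. The second holds because $\hat\varphi$ is analytic and the spectral measure of $k$ has a non-zero absolutely continuous part.

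Let $J=n_0\mathbb Z^d\cap E$ for a large fixed integer $n_0$, so that $|J|\ge cN$. For $j\in J$, choose a translate $\varphi_j$ of such a unit function, supported in $I_j$, for which $g_j=k*\varphi_j$ has $\int g_j\,dM=0$. This is possible because the space has dimension two. Then
$$\sum_j|g_j|\le Cv\quad\text{on }\mathbb R^d.\tag{14}$$
For short-range kernels this follows from $\sum_j|\varphi_j|\le C1_E$. For long-range kernels it follows from (12) and (13).

By (13), the Gram matrix $\langle g_i,g_j\rangle_{\mathbb H}=\int\varphi_ig_j\,dx$ is diagonally dominant when $n_0$ is large. So for $g=\sum_jz_jg_j$,
$$c|z|^2\le\|g\|_{\mathbb H}^2=\int_Eg\sum_jz_j\varphi_j\,dx\le|z|\,m^{-1/2}\|g\|_M.\tag{15}$$

***Source norms.*** Hölder's inequality in the eigenbasis gives $\|Lh\|_{[\beta]}\le\|h\|_M^\beta\|Lh\|_M^{1-\beta}$. We apply it to $v=L(N^{\tau-1}1_E/m)$ and to $\sum_j\omega_jg_j=L(\sum_j\omega_j\varphi_j/m)$. Using (14), we obtain
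$$\|v\|_{[\beta]}\le\frac{C\sqrt{mN}}{(mN^{1-\tau})^\beta},\qquad\Big\|\sum_j\omega_jg_j\Big\|_{[\beta]}\le\frac{C\sqrt{mN}}{m^\beta}.$$
For a small constant $\theta_1>0$, put
$$\varrho=\theta_1\frac{(mN^{1-\tau})^\beta}{\sqrt{mN}},\qquad\zeta=\theta_1^2\frac{m^\beta}{\sqrt{mN}}\le\theta_1\varrho,\qquad r_0=\varrho v+z_0L1_U,\qquad u_j=\zeta g_j,$$
where $z_0$ is chosen so that $\int r_0\,dM=1$.

***Verification.*** For small $\theta_1$, both $\varrho v$ and $\sum_j\omega_ju_j$ have $[\beta]$-norm at most $\theta$. Also $\|L1_U\|_{[\beta]}\le1$ and $\int L1_U\,dM\ge(1-2\theta)^3$. Hence $0<z_0\le(1-2\theta)^{-3}$ and
$$\|r_\omega\|_\infty\le\|r_\omega\|_{[\beta]}\le(1-2\theta)^{-3}+2\theta\le\min\{R,(3-\alpha)/2\}.$$
By (14), $\sum_j|u_j|\le C\theta_1\varrho v\le r_0/2$. This proves (a) and (c).

By (11) and (13), $\int|g_j|\,dM\le Cm$. Together with (14), this gives
$$\int\frac{u_j^2}{r_0}\,dM\le\frac{Cm\zeta^2}\varrho=C\theta_1^3\,m^{\beta+1/2}N^{-1/2-\beta(1-\tau)}\le C\theta_1^3\,m^{2\beta+\gamma}.$$
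Choose the least $n$ for which $m\le t^{-1/(2\beta+\gamma)}$. Then $m\asymp t^{-1/(2\beta+\gamma)}$, and (b) holds for small $\theta_1$.

By (15), condition (d) holds with $\Delta_j=cm\zeta^2$ in $L^2(M)$, and with $\Delta_j=c\zeta^2$ in $\mathbb H$. Lemma 5 gives the lower bounds $cm^{2\beta}$ and $cm^{2\beta-1}$, which are the rates (3). ∎

### B.7 The lower bounds in Theorem 2(2) and 2(3)

Let $M$ be uniform on a cube $U\subset[0,1)^d$ with $K\ge1-\theta$ on $U\times U$. It satisfies Assumption 4 by Lemma 3. The function $r_0=L^21/\int L^21\,dM$ has $\|r_0\|_{[\beta]}\le(1-\theta)^{-2}$, and $r_0\ge(1-\theta)^2$ on $U$.

In $\operatorname{span}\{\psi_N,\dots,\psi_{2N}\}$, choose mean-zero functions $e_1,\dots,e_N$ that are orthonormal in $L^2(M)$. Set
$$u_j=\zeta e_j,\qquad\zeta^2=\theta^2\min\{1/t,\ \mu_{2N}^{2\beta}/N\}.$$
Then $\|\sum_j\omega_ju_j\|_\infty\le\|\sum_j\omega_ju_j\|_{[\beta]}\le\theta$ for every $\omega$, and $\int u_j^2/r_0\,dM\le2\theta^2/t$. So (a)–(c) hold. Lemma 5 gives a risk of at least $N\zeta^2/8$ in $L^2(M)$, and $N\zeta^2/(8\mu_N)$ in $\mathbb H$.

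We now use the eigenvalue bounds of Lemma 8. For a Matérn kernel, $N=\lceil t^{b/(2\beta+b)}\rceil$ gives $\zeta^2\asymp1/t$ and the rates (3) with $\gamma=b$. The case $\gamma>b$ was treated in Appendix B.6. For the Gaussian kernel and large $t$, the choice $N=\lfloor c(\log t/\log\log t)^d\rfloor$ with $c$ small gives $\zeta^2=\theta^2/t$. Bounded values of $t$ are covered because the risk is non-increasing in $t$. ∎

## Appendix C. Auxiliary results

**Lemma 6** (Pinelis [18], Theorem 4.1). *Let $(Z_j)$ be martingale differences in a separable Hilbert space, and let $\kappa\ge2$. With an absolute constant $C$,*
$$\Big\|\sum_jZ_j\Big\|_\kappa\le C\sqrt\kappa\,\Big\|\sum_j\mathbb E_{j-1}\|Z_j\|^2\Big\|_{\kappa/2}^{1/2}+C\kappa\,\Big\|\max_j\|Z_j\|\Big\|_\kappa.$$

**Lemma 7** (Fredholm expansion [19], Chapter 3). *For bounded measurable $g$, let $L_g=\int g(x)\,K_x\otimes K_x\,dM$. Then*
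$$\det(I+L_g)=\sum_{n\ge0}\frac1{n!}\int\det\big(K(x_i,x_j)\big)_{i,j\le n}\ \prod_{i=1}^ng(x_i)\ dM^{\otimes n}.$$

**Lemma 8** (Standard local estimates). *Let $\mu_n$ denote the eigenvalues for the uniform measure on a fixed cube.*

1. *A Matérn kernel has local exponent $b=d/(2s)$, and $\mu_n\asymp n^{-1/b}$.*
2. *If $k$ is infinitely differentiable, every $b\in(0,1)$ is a local exponent.*
3. *For the Gaussian kernel, $\mathcal N_{\rm loc}(\lambda)\le C\big(\log\frac1\lambda/\log\log\frac1\lambda\big)^d$ for small $\lambda$, and $\mu_{n^d}\ge(C^nn!)^{-d}$.*

*Proof.* Suppose a subspace $V\subset\mathbb H$ satisfies $\operatorname{dist}(K_x,V)^2\le\epsilon$ on $[0,1]^d$. Splitting the trace of $L(L+\lambda)^{-1}$ over $V$ and $V^\perp$ gives
$$\mathcal N_{\rm loc}(\lambda)\le\dim V+\epsilon/\lambda.$$

1. Let $V$ be spanned by the $K_x$ on a grid of $n$ points. The power-function estimate of [20] gives $\epsilon\le Cn^{1-2s/d}$, and we take $n\asymp\lambda^{-b}$. The eigenvalue asymptotics are those of [21].

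2. The map $x\mapsto K_x$ is smooth in $\mathbb H$. For any fixed $u$, Taylor expansions on $n$ equal subcubes give $\dim V\le C_un$ and $\epsilon\le C_un^{-u}$.

3. For $k(x)=e^{-|x|^2/(2\sigma^2)}$, the functions $x^ik(x)/(\sigma^{|i|}\sqrt{i!})$, indexed by multi-indices $i$, form an orthonormal basis of $\mathbb H$ [22]. Keeping those with $|i|<n$ gives $\dim V\le n^d$ and $\epsilon\le(d/\sigma^2)^n/n!$, which proves the first claim.

   In dimension one, the coefficients of a polynomial $\pi$ of degree less than $n$ are at most $C^n$ times its $L^2$-norm on a fixed interval, as its Legendre expansion shows. Hence $\|\pi k\|_{\mathbb H}^2\le C^nn!\,\|\pi k\|_M^2$. The min–max principle gives $\mu_n\ge(C^nn!)^{-1}$, and tensor products give the claim in dimension $d$. ∎
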